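\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{center}
{\large\textbf{A Short Proof of the Consistency of Feature Selection for Functional Data}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Fraiman, Gimenez and Svarc select features of a random curve by replacing the curve with its conditional expectation given those features. They state consistency theorems for classification, principal components and two linear models. We give a short proof of all four. Classification follows from the connectedness of a ball, and the other three follow from one triangle inequality. For nearest neighbor estimates, a symmetry argument also removes the need for the uniform consistency used in the original proof.

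\medskip
\noindent\textit{\textbf{Keywords:} Variable Selection, Blinding, Nearest Neighbors, Strong Consistency.}

\noindent\textit{\textbf{MSC[2020]} 62H30, 62H25, 62J05, 62R10}

\section{Introduction}

When a sample of curves has been classified, or summarized by principal components or by a regression, one often wants to know which features of the curves account for the result. The \textit{blinding} procedure answers this by predicting each curve from a few features and checking how much the result changes when the predictions replace the data. The features that change it least are selected.

Fraiman et al.\ \cite{FJS08} introduced blinding for multivariate clustering and classification, and Gimenez and Giussani \cite{GG13} adapted it to multivariate principal components. Both papers assume that the conditional expectation is estimated uniformly consistently. Recently, Chatterjee et al.\ \cite{CNB26} studied variable screening with a related but different nearest neighbor statistic.

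The functional procedure and its consistency theorems are due to Fraiman, Gimenez and Svarc \cite{FGS16}. We follow the arXiv version of their paper, and we know of no later proof. For classification they adapt the argument of \cite{FJS08}, passing through six auxiliary limits and the convergence of the boundaries of the classes. For each of the other three problems they expand a square twice and study the five resulting sums.

Our proof has the same first step, which is to reduce the problem to the convergence of the objective function. After that, classification is handled locally: one sample curve determines the label of a whole ball, so the boundaries need not converge as sets. The other three objective functions are squared norms, and comparing their square roots settles them together, with no cross terms. Both arguments need only that the estimation errors be small on average. This is immediate if the largest error tends to zero, as is used in \cite{FGS16}. For nearest neighbor estimates we show that convergence of the error at a single sample curve is enough.

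The tools for this last step are classical, and we prove what we use. One is Doob's maximal inequality for reversed martingales \cite{D53}, applied as in the dominated convergence theorem of Blackwell and Dubins \cite{BD62}, often called Hunt's lemma. The other is the cone argument of Stone \cite{S77}. Two hypotheses of \cite{FGS16}, \textbf{H1} and \textbf{HC3}, require interpretation, since the theorems fail under their weakest readings. Remarks \ref{remH1} and \ref{remHC3} explain this.

Section 2 sets up the procedure. The four theorems, numbered as in \cite{FGS16}, are stated in Sections 3 to 5. Section 6 comments on their scope, and Section 7 contains the proofs.

\section{Main Definitions and Notation}

Let $X,X_1,X_2,\ldots$ be iid random elements of $\cH=L^2[a,b]$, and let the features $f_1,\ldots,f_p$ be measurable real functions of a curve. Fix $1\le d\le p$ and let $\cI_d$ consist of the subsets of $\{1,\ldots,p\}$ with at most $d$ elements. For $I\in\cI_d$ put $\mathbf f(I,X)=(f_i(X))_{i\in I}$. The \textit{blinded process} is the random element of $\cH$
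$$
Z(I)=E(X\mid \mathbf f(I,X))=\eta_I(\mathbf f(I,X)).
$$
Write $F_j=\mathbf f(I,X_j)$ and $Z_j(I)=\eta_I(F_j)$, so that the pairs $(X_j,Z_j(I))$ are iid. Let $\hat X_j(I)$ be an estimate of $Z_j(I)$ computed from the sample of size $n\geq j$, with error
$$
e_{nj}=\|\hat X_j(I)-Z_j(I)\|.
$$

The estimate proposed in \cite{FGS16} is the \textit{nearest neighbor estimate}. Given an integer $1\le r=r_n\le n$, it is
\begin{equation}\label{nn}
\hat X_j(I)=\frac1{\# C_j}\sum_{m\in C_j}X_m,
\end{equation}
where $C_j$ is the set of $m\le n$ such that fewer than $r$ of $F_1,\ldots,F_n$ are strictly closer to $F_j$ than $F_m$ is, in Euclidean distance. Thus $C_j$ indexes the $r$ nearest neighbors of $F_j$. Ties, which are not discussed in \cite{FGS16}, are all kept.

Each problem below has an objective function $h$ on $\cI_d$ and an empirical version $h_n$. Their sets of minimizers are denoted by $\cI_0$ and $\cI_n$. The hypothesis common to all the problems is the strong consistency of the estimates, which we allow in either of two forms.

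\begin{itemize}
\item[\textbf{H1.}] For each $I\in\cI_d$, at least one of the following holds as $n\to\infty$:
\begin{itemize}
\item[(a)] the estimates are given by (\ref{nn}), and $e_{nj}\to0$ a.s.\ for each fixed $j$;
\item[(b)] the estimates are arbitrary, and $\max_{j\le n}e_{nj}\to0$ a.s.
\end{itemize}
\end{itemize}

\begin{remark}\label{remH1}
In \cite{FGS16}, \textbf{H1} is written without the index $j$. The proof of Theorem 1 there takes it to mean convergence for each fixed $j$, and then uses it as in (b). For wholly arbitrary estimates, convergence for each fixed $j$ cannot suffice. Indeed, suppose that $\min h>0$ and $J\in\cI_d\setminus\cI_0$. Put $\hat X_j(I)=Z_j(I)$, except that $\hat X_j(J)=X_j$ when $j>\sqrt n$. Each error is eventually zero, but in each problem below $h_n(J)\to0$, and the procedure selects $J$.
\end{remark}

\begin{prop}\label{average}
Under \textbf{H1}, for each $I\in\cI_d$,
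\begin{itemize}
\item[(i)] $\frac1n\#\{j\le n: e_{nj}\ge\delta\}\to0$ a.s., for every $\delta>0$;
\item[(ii)] $\frac1n\sum_{j=1}^n e_{nj}^2\to0$ a.s., provided that $E\|X\|^2<\infty$.
\end{itemize}
\end{prop}

\section{Supervised and Unsupervised Classification}

Let $g:\cH\to\{1,\ldots,K\}$ be the population rule and $g_n$ its data-dependent version, with classes $G_k=g^{-1}(k)$ and $G_k^n=g_n^{-1}(k)$. The objective functions record how often blinding changes the label:
$$
h(I)=P\big(g(X)\ne g(Z(I))\big),\qquad
h_n(I)=\frac1n\sum_{j=1}^n\ind\{g_n(X_j)\ne g_n(\hat X_j(I))\}.
$$
Let $B(x,\rho)$ denote an open ball, and let $S=\{x:P(X\in B(x,\rho))>0\text{ for all }\rho>0\}$ be the support of $X$. We assume the following for all $k$ and all $I\in\cI_d$.

\begin{itemize}
\item[\textbf{HC1.}]
\begin{itemize}
\item[(a)] For each $\epsilon>0$ there is a nonrandom set $A\subset\cH$ with $P(X\in A)>1-\epsilon$ such that, a.s., $g_n=g$ on $A$ for all large $n$.
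\item[(b)] $\dist(X_j,\partial G_k^n)\to\dist(X_j,\partial G_k)$ a.s., for each fixed $j$.
\end{itemize}
\item[\textbf{HC2.}] $P(Z(I)\in\partial G_k)=0$.
\item[\textbf{HC3.}] $P(Z(I)\in S)=1$.
\end{itemize}

In \cite{FGS16}, \textbf{HC1}(a) asks that the indicators of the classes converge uniformly on certain sets of probability close to one. This implies our version, because indicators that converge uniformly are eventually equal to their limit. Condition \textbf{HC1}(b) is stated as it is used there, and \textbf{HC2} is equivalent to the original because $\partial G_k$ is closed.

\begin{remark}\label{remHC3}
The original \textbf{HC3} asks that almost every $x\in\cH$ belong to $S$, and names no measure. If the exceptional set has empty interior, then the closed set $S$ is all of $\cH$ and our version follows. It also follows if the measure is the law of $Z(I)$.

The measure cannot be the law of $X$, since the condition would then always hold and the theorem would be false. For example, let $X=\xi_1u_1+3\xi_2u_2$, with independent uniform signs $\xi_i$ and orthonormal $u_i$. Take $f_i=\langle u_i,\cdot\rangle$, $d=1$ and $\hat X_j(I)=Z_j(I)$. Let $g$ split $\cH$ along $\{f_1=1/2\}$, and let $g_n$ be $g$ with the labels exchanged on $B(\pm u_1,1/4)$. Then \textbf{H1}, \textbf{HC1} and \textbf{HC2} hold and $\cI_0=\{\{1\}\}$, yet $h_n(\{1\})=1$ and $h_n(\{2\})\to1/2$.
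\end{remark}

\begin{theo}\label{thcl}
Under \textbf{H1}, \textbf{HC1}, \textbf{HC2} and \textbf{HC3}, with probability one $\cI_n\subset\cI_0$ for all large $n$.
\end{theo}

\section{Principal Components}

Let $X$ be centered with $E\|X\|^2<\infty$, and write $x\otimes x$ for the operator $u\mapsto\langle x,u\rangle x$. The covariance operator and its estimate are $\Gamma=E(X\otimes X)$ and $\Gamma_n=\frac1n\sum_{j=1}^nX_j\otimes X_j$. Denote their eigenvalues, in decreasing order, by $\lambda_k$ and $\lambda_k^n$, and the corresponding orthonormal eigenfunctions by $\alpha_k$ and $\alpha_k^n$. For the first $l$ components the objective functions are
$$
h(I)=\sum_{k=1}^lE\langle\alpha_k,X-Z(I)\rangle^2,\qquad
h_n(I)=\sum_{k=1}^l\frac1n\sum_{j=1}^n\langle\alpha_k^n,X_j-\hat X_j(I)\rangle^2 .
$$

\begin{theo}\label{thpc}
Assume \textbf{H1}, $E\|X\|^2<\infty$ and $\lambda_1>\cdots>\lambda_{l+1}$. Then with probability one $\cI_n\subset\cI_0$ for all large $n$.
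\end{theo}

In \cite{FGS16} all the eigenvalues are assumed distinct. The condition $E\|X\|^2<\infty$ is part of the hypotheses \textbf{HP1}, \textbf{HR2} and \textbf{HRF2} there, and it is the only moment condition we need, here or in the next section.

\section{The Functional Linear Model}

\subsection{Linear Model with Scalar Response}

In the model $Y=\langle\beta,X\rangle+\varepsilon$, let $\beta_0\in\cH$ be the population least squares coefficient and $\beta_n$ an estimate of it. The objective functions compare the predictions before and after blinding:
$$
h(I)=E\langle\beta_0,X-Z(I)\rangle^2,\qquad
h_n(I)=\frac1n\sum_{j=1}^n\langle\beta_n,X_j-\hat X_j(I)\rangle^2 .
$$

\begin{theo}\label{thsc}
Assume \textbf{H1}, $E\|X\|^2<\infty$ and $\|\beta_n-\beta_0\|\to0$ a.s. Then with probability one $\cI_n\subset\cI_0$ for all large $n$.
\end{theo}

\subsection{Linear Model with Functional Response}

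Now $Y(s)=\int_a^b\beta(t,s)X(t)\,dt+\varepsilon(s)$ for $s\in[a',b']$. The coefficient $\beta_0$ and its estimate $\beta_n$ belong to $L^2([a,b]\times[a',b'])$. With norms taken in $L^2[a',b']$, the objective functions are
$$
h(I)=E\Big\|\int_a^b\beta_0(t,\cdot)(X-Z(I))(t)\,dt\Big\|^2,\qquad
h_n(I)=\frac1n\sum_{j=1}^n\Big\|\int_a^b\beta_n(t,\cdot)(X_j-\hat X_j(I))(t)\,dt\Big\|^2 .
$$

\begin{theo}\label{thfn}
Assume \textbf{H1}, $E\|X\|^2<\infty$ and $\|\beta_n-\beta_0\|_{L^2}\to0$ in probability. Then $P(\cI_n\subset\cI_0)\to1$. If $\|\beta_n-\beta_0\|_{L^2}\to0$ a.s., then with probability one $\cI_n\subset\cI_0$ for all large $n$.
\end{theo}

\section{Concluding Remark}

The theorems use \textbf{H1} only through Proposition \ref{average}, whose proof applies to estimates other than (\ref{nn}). Suppose that $e_{nj}\to0$ a.s.\ for each fixed $j$. Part (i), and hence Theorem \ref{thcl}, then holds for any estimate that does not depend on the order of the sample. Part (ii), and hence Theorems \ref{thpc} to \ref{thfn}, holds if in addition each $\hat X_j(I)$ is a convex combination of the sample curves and the total weight received by any one curve is bounded by a constant. No symmetry is required of $g_n$ or $\beta_n$. As in \cite{FGS16}, the number $p$ of features is fixed and no rate of convergence is obtained.

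\section{Proofs}

Since $\cI_d$ is finite, there is $\Delta>0$ such that $h\ge\min h+\Delta$ outside $\cI_0$. Then $\cI_n\subset\cI_0$ whenever $\max_I|h_n(I)-h(I)|<\Delta/2$. So each theorem follows once $h_n(I)\to h(I)$ for every $I$, almost surely or in probability as appropriate. We fix $I$ and drop it from the notation.

\begin{proof}[\textbf{Proof of Proposition \ref{average}}]
Under \textbf{H1}(b) both claims are immediate, so assume \textbf{H1}(a).

(i) Let $q_n=\frac1n\#\{j\le n:e_{nj}\ge\delta\}$. Fix $\epsilon>0$ and $N\le M$, and let $D_n$ be the event that $n$ is the last index in $[N,M]$ with $q_n>\epsilon$. For $j\le n$, exchanging $X_1$ and $X_j$ exchanges $e_{n1}$ and $e_{nj}$. It leaves $q_n,\ldots,q_M$ unchanged, and hence also $D_n$. Therefore
$$
\epsilon P(D_n)\le E(q_n\ind_{D_n})=P(D_n\cap\{e_{n1}\ge\delta\}).
$$
Summing over the disjoint events $D_n$ and letting $M\to\infty$ gives
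$$
\epsilon\,P(q_n>\epsilon\text{ for some }n\ge N)\le P(e_{n1}\ge\delta\text{ for some }n\ge N).
$$
The right side tends to zero as $N\to\infty$, because $e_{n1}\to0$ a.s. Thus $q_n\to0$ a.s.

(ii) Following Stone \cite{S77}, cover $\mathbb R^{\#I}\setminus\{0\}$ by a finite number $\gamma$ of cones, within each of which all angles are less than $\pi/3$. If $u,v$ lie in one cone and $0<|u|\le|v|$, then $|u-v|<|v|$. Fix $m$, and consider the indices $j$ with $m\in C_j$ and $F_j-F_m$ in a given cone. If $F_i$ is the farthest of these points from $F_m$, then all of them are strictly closer to $F_i$ than $F_m$ is. As $m\in C_i$, there are fewer than $r$ of them, and each has $\#C_j\ge r$. Also, if $s$ indices $j$ have $F_j=F_m$, then each of these has $\#C_j\ge s$. Hence
\begin{equation}\label{stone}
\sum_{j:\,m\in C_j}\frac1{\#C_j}\le\gamma+1 .
\end{equation}
For $L>0$ the function $\varphi(x)=\max(\|x\|^2-L,0)$ is convex, so (\ref{nn}) and (\ref{stone}) give $\sum_j\varphi(\hat X_j)\le(\gamma+1)\sum_m\varphi(X_m)$. Since $e_{nj}^2\le2\|\hat X_j\|^2+2\|Z_j\|^2$, we have
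$$
e_{nj}^2\le\delta^2+4L\,\ind\{e_{nj}\ge\delta\}+2\varphi(\hat X_j)+2\varphi(Z_j).
$$
By (i) and the strong law of large numbers,
$$
\limsup_n\frac1n\sum_{j=1}^ne_{nj}^2\le\delta^2+2(\gamma+1)E\varphi(X)+2E\varphi(Z)\quad\text{a.s.}
$$
As $E\|Z\|^2\le E\|X\|^2<\infty$, this bound tends to zero when $\delta\to0$ and $L\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thcl}}]
Call a ball $B(z,\rho)$ \textit{safe} if $P(X\in B(z,\rho))>0$ and $g$ is constant on $B(z,5\rho)$. We claim that for each safe ball, almost surely,
\begin{equation}\label{ball}
g_n\equiv g(z)\ \text{ on }B(z,2\rho)\ \text{ for all large }n.
\end{equation}
Let $k=g(z)$. Almost surely some sample curve $x=X_j$ falls in $B(z,\rho)$, and then $\dist(x,\partial G_k)\ge4\rho$.\footnote{If \textbf{HC1}(b) is assumed for a new curve independent of the data, take $x$ from an independent sequence of copies of $X$ instead. Nothing else changes.} For large $n$ we have $x\in G_k^n$ by \textbf{HC1}(a), in which $\epsilon$ is arbitrary, and $\dist(x,\partial G_k^n)>3\rho$ by \textbf{HC1}(b). The connected set $B(x,3\rho)$ thus meets $G_k^n$ and misses its boundary, so it lies in $G_k^n$. It contains $B(z,2\rho)$, which proves (\ref{ball}).

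By \textbf{HC2} and \textbf{HC3}, $Z$ is a.s.\ the center of a safe ball. Since $\cH$ is separable, the union of all safe balls is the union of countably many of them. Given $\epsilon>0$, we can therefore fix finitely many safe balls whose union $V$ satisfies $P(Z\in V)>1-\epsilon$. Let $\delta$ be their least radius, and take $A$ from \textbf{HC1}(a). Almost surely, for all large $n$, every $j\le n$ with $X_j\in A$, $Z_j\in V$ and $e_{nj}<\delta$ satisfies $g_n(X_j)=g(X_j)$ and, by (\ref{ball}), $g_n(\hat X_j)=g(Z_j)$. Hence
$$
\Big|h_n-\frac1n\sum_{j=1}^n\ind\{g(X_j)\ne g(Z_j)\}\Big|
\le\frac1n\sum_{j=1}^n\Big(\ind\{X_j\notin A\}+\ind\{Z_j\notin V\}+\ind\{e_{nj}\ge\delta\}\Big).
$$
The strong law and Proposition \ref{average}(i) give $\limsup_n|h_n-h|\le2\epsilon$ a.s., and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{thpc}, \ref{thsc} and \ref{thfn}}]
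In the three cases, define a bounded linear operator $T$ on $\cH$ by
$$
Tx=(\langle\alpha_k,x\rangle)_{k\le l},\qquad Tx=\langle\beta_0,x\rangle,\qquad Tx=\int_a^b\beta_0(t,\cdot)x(t)\,dt,
$$
respectively, and define $T_n$ in the same way from $\alpha_k^n$ or $\beta_n$. Write $\|u_j\|_n=(\frac1n\sum_{j=1}^n\|u_j\|^2)^{1/2}$, which is a norm on $n$-tuples. Then $h=E\|T(X-Z)\|^2$ and $\sqrt{h_n}=\|T_n(X_j-\hat X_j)\|_n$, so the triangle inequality gives
$$
\Big|\sqrt{h_n}-\|T(X_j-Z_j)\|_n\Big|\le\|T_n-T\|\,\|X_j-Z_j\|_n+\|T_n\|\,\|\hat X_j-Z_j\|_n .
$$
By the strong law, a.s.\ $\|T(X_j-Z_j)\|_n\to\sqrt h$ and $\|X_j-Z_j\|_n$ has a finite limit. By Proposition \ref{average}(ii), $\|\hat X_j-Z_j\|_n\to0$ a.s. Thus $h_n\to h$, almost surely or in probability, whenever $\|T_n-T\|\to0$ in the same sense.

In both linear models $\|T_n-T\|\le\|\beta_n-\beta_0\|_{L^2}$ by the Cauchy--Schwarz inequality. This proves Theorems \ref{thsc} and \ref{thfn}.

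For Theorem \ref{thpc}, choose the signs so that $\langle\alpha_k^n,\alpha_k\rangle\ge0$, which does not affect $h_n$. It remains to see that $\alpha_k^n\to\alpha_k$ a.s.\ for $k\le l$. This standard fact is quoted in \cite{FGS16} from Dauxois et al.\ \cite{DPR82}, and we recall the reason. The strong law holds for iid elements of a separable Hilbert space with integrable norm \cite{M53}. Since $X\otimes X$ has Hilbert--Schmidt norm $\|X\|^2$, it gives $\|\Gamma_n-\Gamma\|\to0$ a.s. The min--max formula for eigenvalues gives $|\lambda_k^n-\lambda_k|\le\|\Gamma_n-\Gamma\|$. With $c_k=\inf_{i\ne k}|\lambda_i-\lambda_k|>0$, expanding $\alpha_k^n$ in an eigenbasis of $\Gamma$ yields
$$
c_k\big(1-\langle\alpha_k^n,\alpha_k\rangle^2\big)^{1/2}\le\|\Gamma\alpha_k^n-\lambda_k\alpha_k^n\|\le2\|\Gamma_n-\Gamma\|\to0 .
$$
Hence $\alpha_k^n\to\alpha_k$ and $\|T_n-T\|\to0$ a.s.
\end{proof}

\end{document}
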